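# GENERIC WEAK SHARP MINIMA IN NONCONVEX MULTICRITERIA PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $m$ bounded lower semicontinuous criteria over an arbitrary compact set in $\mathbb R^n$. Suppose that the same term $c^Tx+\sigma|x|^2$ is added to each criterion. We show that, for almost every $(c,\sigma)$, the problem has weak sharp minima of every order greater than $\min\{2m,n+2\}$, both for the gap function and for the natural residual function. For the gap function and $m\ge2$, this threshold cannot be lowered within this family of perturbations. Unlike in scalar optimization, linear perturbations do not suffice. For each $m\ge 2$ we construct a compact set in $\mathbb R^{m+1}$ and an open set of linear criteria for which the gap function gives no Hölder error bound. For $m\ge3$, the set can be chosen so that any prescribed modulus fails.

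**Key words.** nonconvex multicriteria optimization, weak sharp minima, gap function, natural residual function, generic perturbation

**AMS subject classifications.** 90C29, 90C31, 90C26

## 1. Introduction.

This paper concerns the multicriteria problem

$$(\mathcal P)\qquad \begin{array}{ll}\min & F(x)\\ \text{s.t.} & x\in X,\end{array}$$

where $X\subset\mathbb R^n$ is nonempty and compact, and $F:X\to\mathbb R^m$ is bounded and has lower semicontinuous components.

A point $y\in X$ is weakly efficient if no $x\in X$ has $F_i(x)<F_i(y)$ for all $i$. It is efficient if no $x\in X$ has $F(x)\le F(y)$ and $F(x)\ne F(y)$. We write $E_w$ and $E$ for the two solution sets. The gap function

$$g(y)=\max_{x\in X}\ \min_{i\in[1,m]}\,(F_i(y)-F_i(x))$$

is nonnegative on $X$ and vanishes exactly on $E_w$. We say that $(\mathcal P)$ has *weak sharp minima of order* $\gamma$ for $g$ if, for some $\tau>0$,

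$$\operatorname{dist}(y\mid E_w)^\gamma\le\tau g(y)\quad\forall y\in X.$$

Such a bound says that a point which is almost undominated is close to a solution. This is what sensitivity analysis and stopping rules require; see [6] for the scalar theory. Deng and Yang [7] proved that order one holds for linear criteria on a polyhedron, both for $g$ and for the natural residual function $\operatorname{dist}(F(y)\mid F(E_w))$. Later work treats piecewise linear problems [11, 19] and strongly convex criteria [8, 18], and characterizes the bound for linear criteria on convex sets [10, 15]. For polynomial data there are Łojasiewicz-type estimates, with exponents that depend on the degree and the dimension [14].

For one criterion, no structure is needed if a null set of linear perturbations is discarded. Alexandrov's theorem [1], applied to the concave function $c\mapsto\min_{x\in X}(F(x)+c^Tx)$, shows that $F(x)+c^Tx$ has weak sharp minima of order two for almost every $c$; cf. [3]. We determine what becomes of this fact for several criteria. There are three main results.

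* Add the same term $c^Tx+\sigma|x|^2$ to every criterion. For almost every $(c,\sigma)$, weak sharp minima of every order greater than $\kappa=\min\{2m,n+2\}$ exist, even with $E$ in place of $E_w$ (Theorem 2.3).
* For every $m\ge2$ and every $n$, there is a problem for which all orders below $\kappa$ fail for $g$ on a set of $(c,\sigma)$ of positive measure (Theorem 2.6).
* The quadratic term cannot be dropped, even if the criteria are perturbed independently. For $m\geq 2$, there is a compact set in $\mathbb R^{m+1}$ on which all finite orders fail for $g$ throughout an open set of linear criteria. For $m\ge3$, any prescribed modulus can fail (Theorem 3.3).

I know of no earlier generic error bound for multicriteria problems in this generality. Generic linear perturbations of smooth strongly convex criteria are studied in [9], and the number of efficient solutions of randomly perturbed integer problems is bounded in [5, 17]. The proof of our first result draws on the quadratic perturbations of Borwein and Preiss [4] and on the loser gap argument of Beier and Vöcking [2]. The third result uses Cantor sets with one small and one large linear combination. This device comes from the theory of Kakeya sets [12, 13].

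We use the following notation. The Euclidean norm is $|\cdot|$, the maximum norm is $\|\cdot\|$, and dist is Euclidean distance. We put $[1,m]=\{1,\dots,m\}$ and $\mathbf 1=(1,\dots,1)^T$, and $e_i$ is the $i$th unit vector. For $m\ge2$ and $t\in\mathbb R^{m-1}$, let $\nu(t)=(t_1,\dots,t_{m-1},-\sum_it_i)$. The entries of $\nu(t)$ sum to zero, so

$$\min_{i\in[1,m]}\nu_i(t)\le-\|t\|/(m-1).\tag{1}$$

## 2. Weak sharp minima under quadratic perturbations.

Let $X\subset[-R,R]^n$ be nonempty and compact, and let $f:X\to\mathbb R^m$ be bounded with lower semicontinuous components. For $u=(c,\sigma)\in\mathbb R^n\times\mathbb R$, put

$$p_u(x)=c^Tx+\sigma|x|^2,\qquad F^u=f+p_u\mathbf 1.$$

The solution sets and the gap function of $F^u$ are denoted by $E^u$, $E^u_w$, and $g^u$.

We start with a scalarization. Let $L=\sup_{x,i}|f_i(x)-f_m(x)|$ and $T=[-L,L]^{m-1}\times\{0\}$. For $t\in\mathbb R^m$, define

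$$\psi_{t,u}(x)=\max_{i\in[1,m]}(f_i(x)-t_i)+p_u(x).$$

This function is jointly lower semicontinuous in $(t,u,x)$ and $1$-Lipschitz in $t$ for $\|\cdot\|$. Its minimum over $X$ is continuous in $(t,u)$.

**LEMMA 2.1.** (a) *Each $\psi_{t,u}$ has a minimizer in $E^u$.*

(b) *For each $y\in X$ there is a $t\in T$ with $g^u(y)=\psi_{t,u}(y)-\min_X\psi_{t,u}$.*

*Proof.* (a) Minimize $\sum_iF_i^u$ over the compact set of minimizers of $\psi_{t,u}$. A point dominating the result would be another minimizer with a smaller sum.

(b) Take $t=f(y)-f_m(y)\mathbf 1$. Then $F^u(y)=t+\psi_{t,u}(y)\mathbf 1$. So $\min_i(F^u_i(y)-F^u_i(x))=\psi_{t,u}(y)-\psi_{t,u}(x)$ for all $x\in X$. ∎

### 2.1. A measure estimate.

As in the example that ends [7], one cannot expect a bound that is uniform over the individual scalar problems. We therefore work directly with the union of their solution sets.

**PROPOSITION 2.2.** *Let $U\subset\mathbb R^{n+1}$ be a closed cube of side $a$ with edges parallel to the axes. Let $\varepsilon>0$ and $0<\delta\le1$, and put*

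$$r=\frac{a\delta^2}{192\,n(n+1)(2R+1)}.$$

*Let $B(\varepsilon,\delta)$ be the set of $u\in U$ for which some $y\in X$ has $g^u(y)\le\varepsilon$ and $\operatorname{dist}(y\mid E^u)\ge\delta$. Then the outer measure of $B(\varepsilon,\delta)$ is at most*

$$\min\left\{\frac\varepsilon r\Big(1+\frac Lr\Big)^{m-1},\ \frac{K\varepsilon}{\delta^{n+2}}\right\}\operatorname{vol}U,$$

*where $K$ depends only on $a$, $n$, and $R$.*

*Proof.* Put $\rho=\delta/4$ and $s_0=a/(4(n+1)(2R+1))$, so that $r=s_0\rho^2/(3n)$. Let $b$ be the volume of a ball of radius $\rho$ in $\mathbb R^n$. Let $W$ be the set of $(z,u)\in\mathbb R^n\times U$ with the following two properties:

(i) there are $t\in T$ and $y\in X$ with $|y-z|\le\rho$ and $\psi_{t,u}(y)\le\min_X\psi_{t,u}+\varepsilon$;

(ii) for every $t\in T$, some minimizer $x$ of $\psi_{t,u}$ has $|x-z|\ge3\rho$.

By the compactness of $T$ and $X$ and the continuity properties above, $W$ is compact. If $u\in B(\varepsilon,\delta)$ with witness $y$, then Lemma 2.1 gives $(z,u)\in W$ whenever $|z-y|\le\rho$. So the outer measure of $B(\varepsilon,\delta)$ is at most $\operatorname{vol}(W)/b$.

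Put $w_z=(-2z,1)$. Replacing $u$ by $u+sw_z$ adds $s|x-z|^2-s|z|^2$ to $p_u(x)$. Let $(z,u)\in W$, with $t$ and $y$ as in (i), and let $s>0$ and $t'\in\mathbb R^m$. If $x$ minimizes $\psi_{t',u+sw_z}$, then comparison with $y$ gives

$$s|x-z|^2\le s\rho^2+\psi_{t',u}(y)-\psi_{t',u}(x)\le s\rho^2+\varepsilon+2\|t-t'\|.\tag{2}$$

Suppose that $(z,u+sw_z)$ also lies in $W$. Taking $t'=t$ in (2) and using (ii), we get $s\le\varepsilon/(8\rho^2)$. Thus, for fixed $z$, every line parallel to $w_z$ meets the section of $W$ within a parameter interval of length $\varepsilon/(8\rho^2)$.

Now consider the compact set

$$H=\{(z,u+sw_z)\mid (z,u)\in W,\ s_0\le s\le2s_0\}.$$

A line as above that meets $W$ also meets $H$ in a set containing a parameter interval of length $s_0$. By Fubini's theorem,

$$\operatorname{vol}W\le\frac{\varepsilon}{8\rho^2s_0}\operatorname{vol}H.\tag{3}$$

For $(z,u)\in W$ we have $\|w_z\|\le2R+1$. Hence $H\subset\mathbb R^n\times U'$, where $U'$ is a cube of side $a(1+1/(n+1))$, and $\operatorname{vol}U'\le3\operatorname{vol}U$. Fix $u'\in U'$. The section $H_{u'}=\{z\mid(z,u')\in H\}$ has volume at most $(2R+1)^n$. Together with (3), this gives the second bound.

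The first bound is trivial for $\varepsilon>r$, so let $\varepsilon\le r$. Choose a set $T'$ of at most $(1+L/r)^{m-1}$ points such that every point of $T$ is within $r$ of $T'$ in the norm $\|\cdot\|$. For each $t'\in T'$, choose one minimizer $x(t')$ of $\psi_{t',u'}$. By (2), every $z\in H_{u'}$ satisfies

$$|x(t')-z|^2\le\rho^2+3r/s_0=\rho^2(1+1/n)$$

for some $t'\in T'$. Since $(1+1/n)^{n/2}<2$, we get $\operatorname{vol}H_{u'}\le2b(1+L/r)^{m-1}$. The first bound now follows from (3), because $6/(8\rho^2s_0)\le1/r$. ∎

For fixed $m$, the first bound is $\varepsilon$ times a polynomial in $n$, $R$, $L$, $1/a$, and $1/\delta$. It involves no other information about $X$ or $f$.

### 2.2. Weak sharp minima for the gap function and the natural residual.

We can now prove the first main result.

**THEOREM 2.3.** *Let $X\subset\mathbb R^n$ be nonempty and compact, and let $f:X\to\mathbb R^m$ be bounded with lower semicontinuous components. Put $\kappa=\min\{2m,n+2\}$ and let $\theta>1$. For almost every $u\in\mathbb R^{n+1}$ there is a $\tau>0$ such that*

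$$\operatorname{dist}(y\mid E^u)^\kappa\le\tau\,g^u(y)\log^\theta\Big(2+\frac1{g^u(y)}\Big)\quad\forall y\in X,\tag{4}$$

*where the right side is zero if $g^u(y)=0$. In particular, $F^u$ has weak sharp minima of every order $\gamma>\kappa$ for $g^u$.*

*Proof.* It suffices to consider $u$ in a fixed cube $U$. By Proposition 2.2, the outer measure of $B(\varepsilon,\delta)$ is at most $K'\varepsilon\delta^{-\kappa}$, with $K'$ independent of $\varepsilon$ and of $\delta\le1$. Put $\delta_k=(2^{-k}k^\theta)^{1/\kappa}$. For large $k$, the set $B(2^{-k},\delta_k)$ has outer measure at most $K'k^{-\theta}$. By the Borel–Cantelli lemma, for almost every $u\in U$ there is a $k_0$ such that

$$g^u(y)\le2^{-k}\ \Longrightarrow\ \operatorname{dist}(y\mid E^u)<\delta_k\qquad(k\ge k_0,\ y\in X).$$

If $g^u(y)=0$, let $k\to\infty$. If $0<g^u(y)\le2^{-k_0}$, choose $k$ with $2^{-k-1}<g^u(y)\le2^{-k}$. For the remaining $y$, use $\operatorname{dist}(y\mid E^u)\le\operatorname{diam}X$. This proves (4). The last assertion holds because $g^u$ is bounded and $E^u\subset E^u_w$. ∎

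**COROLLARY 2.4.** *Under the assumptions of Theorem 2.3, for almost every $u$ and every $\gamma>\kappa$ there is a $\tau>0$ with the following properties.*

(a) *For all $y\in X$,*

$$\operatorname{dist}(y\mid E^u)^\gamma\le\tau g^u(y)\le\tau\operatorname{dist}(F^u(y)\mid F^u(E^u_w)).$$

*In particular, $E^u$ is dense in $E^u_w$.*

(b) *If $\tilde F:X\to\mathbb R^m$ is any map with $\sup_X\|\tilde F-F^u\|\le\varepsilon$, then every weakly efficient solution for $\tilde F$ is within $(2\tau\varepsilon)^{1/\gamma}$ of $E^u$.*

*If $X$ lies on a sphere, the same is true for $u=(c,0)$ and almost every $c\in\mathbb R^n$.*

*Proof.* For $x\in E_w^u$ we have $g^u(y)\le g^u(x)+\|F^u(y)-F^u(x)\|$ and $g^u(x)=0$. With Theorem 2.3, this gives (a). A weakly efficient solution $y$ for $\tilde F$ has $g^u(y)\le2\varepsilon$, which gives (b). On a sphere, $|x|^2$ agrees with an affine function, so the last assertion follows from Fubini's theorem. ∎

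### 2.3. Optimality of the order.

To show that $\kappa$ cannot be lowered, we make the solutions of the scalar problems sweep out a nearly $n$-dimensional set as $t$ varies. Then many points are on the verge of being efficient, and one of them misses by very little. We use the classical fact that there is a map of $[0,1]$ onto $[0,1]^2$ that is Hölder continuous with exponent $1/2$ [16].

**PROPOSITION 2.5.** *Let $1\le n\le2(m-1)$ and $U=[-2,-1]^n\times[0,1]$. There is a $\Lambda_0\ge2$ with the following property. For every $\Lambda\ge\Lambda_0$, every integer $J\ge3$, and all sufficiently large even $M$, there are a finite set $X\subset[1/(9\Lambda),2/\Lambda]^n$ and a map $f:X\to\mathbb R^m$ such that*

(a) *$\|F^u(x)\|\le13n/\Lambda$ for all $x\in X$ and $u\in U$;*

(b) *for every $u$ in a subset of $U$ of volume at least $5^{-n}$, some $y\in X$ satisfies*

$$\operatorname{dist}(y\mid E^u_w)\ge M^{-J}/16,\qquad g^u(y)\le3M^{-(n+2)J+n+1}.$$

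*Proof.* Put $k=m-1$, $\delta=M^{-J}/8$, and $\varepsilon=M^{-(n+2)J+n+1}$. Note that $\varepsilon/\delta^2\to0$ as $M\to\infty$.

*Step 1: A space-filling map.* Since $n\le2k$, products of the curve just mentioned give, after scaling, a map $h$ of $Q=[0,M^{-2}]^k$ onto $[0,1/M]^n$ with $\|h(t)-h(t')\|\le K_1\|t-t'\|^{1/2}$. Here $K_1$ is an absolute constant. Put $h_1=0$. For $2\le l\le J$, define $h_l$ componentwise by

$$(h_l(t))_i=\min_{t'\in Q}\{(h(t'))_i+M^l\|t-t'\|\}.$$

Then $h_l$ is $M^l$-Lipschitz with values in $[0,1/M]^n$. Moreover, $\|h_l-h\|\le K_2M^{-l}$ for $1\le l\le J$, where $K_2=\max\{1,K_1^2/4\}$. Choose a finite set $Q_0\subset Q$ such that every point of $[0,1/M]^n$ is within $M^{-J}$ of $h(Q_0)$ in the norm $\|\cdot\|$.

*Step 2: A family of scalar functions.* Let $Z$ be the set of points of $[1/(8\Lambda),1/\Lambda]^n$ of the form

$$z=d_1+\dots+d_J,\qquad d_1\in M^{-1}\mathbb Z^n,\quad d_l\in M^{-l}\{0,\dots,M/2-1\}^n\ \ (l\ge2).$$

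We have $\|\sum_{i>l}d_i\|<M^{-l}/2$. So if the expansions of $z$ and $z'$ first differ at index $l$, then

$$\|z-z'\|\ge\|d_l-d_l'\|/2\ge M^{-l}/2.$$

Also, distinct points of $Z$ are at least $8\delta$ apart in the norm $\|\cdot\|$.

Call the $2n$ points $z\pm\delta e_i$ the neighbors of $z$, and let $Z^+$ be the set of all neighbors of points of $Z$. For $x=z+\xi\in Z\cup Z^+$ with $\xi\in\{0,\pm\delta e_i\}$, put

$$w_t(x)=\sum_{l=1}^Jh_l(t)^Td_l+h_J(t)^T\xi.$$

Then $|w_t(x)|\le n/M$, and $w_t(x)$ is $nJM$-Lipschitz in $t$. We can also write $w_t(x)=h_J(t)^Tx+r_t(z)$, where $r_t(z)=\sum_l(h_l(t)-h_J(t))^Td_l$. With $l$ as above,

$$|r_t(z)-r_t(z')|\le2nK_2\Big(M^{-l}\|d_l-d_l'\|+\sum_{i>l}M^{1-2i}\Big)\le16nK_2|z-z'|^2.\tag{5}$$

We take $\Lambda_0=32nK_2$.

Fix $u=(c,\sigma)\in U$. Put $A=\Lambda+\sigma\in[\Lambda,2\Lambda]$ and $x_t=-(c+h_J(t))/(2A)$. For $x=z+\xi$, define

$$\Psi_t(x)=\Lambda|x|^2+w_t(x)+p_u(x)=A|x-x_t|^2+r_t(z)-A|x_t|^2.$$

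The second expression gives

$$\Psi_t(z)-\min_{i,\pm}\Psi_t(z\pm\delta e_i)=A\,(2\delta\|z-x_t\|-\delta^2).\tag{6}$$

Hence the number

$$\mu(z)=\min_{t\in Q_0}\Big\{\Psi_t(z)-\min_{Z^+}\Psi_t\Big\}$$

is at least $-2\Lambda\delta^2$.

Call $z\in Z$ *reachable* if $-c-2Az\in[0,1/M]^n$. We claim that $\mu(z)\le0$ for such $z$. There is a $t\in Q_0$ with $\|h(t)+c+2Az\|\le M^{-J}$, and so

$$|z-x_t|\le\sqrt n\,(1+K_2)M^{-J}/(2\Lambda)\le\delta/2.$$

By (6), $\Psi_t(z)\le\Psi_t(x)$ for each neighbor $x$ of $z$. If $x$ is a neighbor of $z'\ne z$, then $|z-z'|\ge8\delta$ gives $|x-x_t|^2-|z-x_t|^2\ge|z-z'|^2/2$. By (5) and $A\ge32nK_2$, we again have $\Psi_t(z)\le\Psi_t(x)$. This proves the claim.

*Step 3: A near miss.* Call $u$ *good* if every coordinate of $-Mc/(2A)$ has fractional part in $[1/4,1/2]$. The volume of the set of good $u\in U$ tends to $4^{-n}$ as $M\to\infty$.

The reachable points are the points of $Z$ in the cube

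$$-c/(2A)-[0,1/(2AM)]^n\subset[1/(8\Lambda),1/\Lambda]^n.$$

For good $u$, this cube lies in one of the sets $M^{-1}(j+[0,1/2]^n)$ with $j\in\mathbb Z^n$. It contains at least $(M/(4\Lambda)-2)^n$ cells of the grid $M^{-2}\mathbb Z^n$, and each of these cells contains at least $(M/2)^{n(J-2)}$ points of $Z$. So for large $M$ there are at least $c_0M^{n(J-1)}$ reachable points, with $c_0>0$ independent of $M$ and $u$.

Choose numbers $\zeta(z)$, $z\in Z$, independently and uniformly in $[0,3\Lambda\delta^2]$, and put $\zeta=0$ on $Z^+$. For reachable $z$ and large $M$, the event

$$\varepsilon\le\mu(z)+\zeta(z)\le2\varepsilon\tag{7}$$

has probability $\varepsilon/(3\Lambda\delta^2)=64M^{1-n(J-1)}/(3\Lambda)$, because $-2\Lambda\delta^2\le\mu(z)\le0$. These events are independent. So the probability that at least one occurs tends to one as $M\to\infty$, uniformly over good $u$. By Fubini's theorem, for large $M$ we can fix $\zeta$ so that, for all $u$ in a set of volume at least $5^{-n}$, some $z\in Z$ satisfies (7).

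For such $u$ and $z$, put

$$G_t(z)=(\Psi_t+\zeta)(z)-\min_{Z\cup Z^+}(\Psi_t+\zeta).$$

By (7), $G_t(z)\ge\varepsilon$ for all $t\in Q_0$. Now let $t$ attain $\mu(z)$. Since $\mu(z)\le2\varepsilon\le A\delta^2$, equation (6) gives $\|z-x_t\|\le\delta$. Every other $z'\in Z$ then has $\|z'-x_t\|\ge7\delta$, so by (6) it has a neighbor at which $\Psi_t$ is smaller. Hence the minimum in $G_t(z)$ is attained on $Z^+$, and $G_t(z)\le2\varepsilon$ for this $t$.

*Step 4: The multicriteria problem.* First take the pairs $(x,t)\in(Z\cup Z^+)\times Q_0$ as decisions. Give them the criteria

$$f(x,t)=(\Lambda|x|^2+w_t(x)+\zeta(x))\mathbf 1+knJM\,\nu(t)$$

and the perturbation $p_u(x)\mathbf 1$. By (1) and the Lipschitz bound for $w_t$,

$$\min_i\,(F^u_i(z,t)-F^u_i(x,t'))\le(\Psi_t+\zeta)(z)-(\Psi_t+\zeta)(x),$$

with equality for $t'=t$. So the gap at $(z,t)$ equals $G_t(z)$.

Next, represent the pairs $(x,t)$ by distinct points of $\mathbb R^n$, keeping the values of $f$. Choose each representative within $\delta/4$ of $x$, and so close to $x$ that $p_u$ changes by at most $\varepsilon/4$ for all $u\in U$. Let $X$ be the set of representatives.

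Every gap changes by at most $\varepsilon/2$. So if $z$ satisfies (7), none of its representatives is weakly efficient, and one of them has gap at most $3\varepsilon$. That point is at least $\delta/2$ away from the representatives of all $x\ne z$. This proves (b).

For large $M$ we have $X\subset[1/(9\Lambda),2/\Lambda]^n$. The terms $\Lambda|x|^2$ and $p_u$ together contribute at most $12n/\Lambda$ to $\|F^u\|$, and the other terms tend to zero as $M\to\infty$. This proves (a). ∎

Our second main result is obtained by joining these finite problems.

**THEOREM 2.6.** *Let $m\ge2$ and $n\ge1$. There are a compact set $X\subset\mathbb R^n$, a continuous map $f:X\to\mathbb R^m$, and a set of $u\in\mathbb R^{n+1}$ of positive measure for which $F^u$ has weak sharp minima for $g^u$ of no order $\gamma<\min\{2m,n+2\}$.*

*Proof.* If $n>2(m-1)$, embed the example for dimension $2(m-1)$ in $\mathbb R^n$. So let $n\le2(m-1)$.

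For $j\ge1$, apply Proposition 2.5 with $\Lambda_j=100^j\Lambda_0$, $J=j+2$, and a large $M_j\ge\max\{\Lambda_j,3\cdot16^{n+2}\}$. This gives $X_j$ and $f_j$. Put $X=\{0\}\cup\bigcup_jX_j$ and $f(0)=0$, and let

$$f=f_j+(26n/\Lambda_j)(e_1-e_2)\quad\text{on }X_j.$$

Then $X$ is compact and $f$ is continuous.

Let $u\in U$, and let $x$ and $y$ lie in different pieces of $X$. By Proposition 2.5(a), the first two components of $F^u(y)-F^u(x)$ have opposite signs. So the gap function on $X_j$ is that of the $j$th problem. Moreover, $X_j$ is at distance at least $1/(16\Lambda_j)\ge\eta_j$ from the other pieces, where $\eta_j=M_j^{-j-2}/16$.

Thus, for $u$ in a set $U_j\subset U$ of volume at least $5^{-n}$, there is a $y_j\in X_j$ with

$$\operatorname{dist}(y_j\mid E^u_w)\ge\eta_j,\qquad g^u(y_j)\le\eta_j^{(n+2)(1-1/(j+2))}.$$

The set $\limsup_jU_j$ has volume at least $5^{-n}$. Since $\eta_j\to0$, no order below $n+2$ holds on it. ∎

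*Note.* Theorem 2.6 refers to perturbations that are common to all criteria. Theorems 2.3 and 2.6 identify the critical order, but they do not decide whether the logarithm in (4) is needed for $m\ge2$.

## 3. Linear perturbations.

The proof of Proposition 2.2 uses the quadratic term to favor one point over all distant points at once. A linear term cannot favor a point over two points on opposite sides of it. In this section we show that this is a real obstruction. Throughout, $m\ge2$, and $\hat z$ denotes the first $m-1$ coordinates of $z\in\mathbb R^m$. We call $Y\subset\mathbb R^m$ *flat* if $|y_m-z_m|\le\|\hat y-\hat z\|$ for all $y,z\in Y$.

### 3.1. Two Cantor sets.

**PROPOSITION 3.1.** *Let $N=50$ if $m\ge3$, and let $N$ be any positive multiple of $4$ if $m=2$. Put $\alpha=1/(N+1)$ and $\beta=1-\alpha$. There are nonempty compact sets $A,B\subset\mathbb R^m$ and a constant $K_N$ such that the following hold.*

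(a) *The set $Y=\alpha A+\beta B$ is flat.*

(b) *Every point of $[0,1]^m$ is within $\eta$, in the norm $\|\cdot\|$, of one of $G$ translates $A-B+v_0$ with $\|v_0\|\le K_N$. For $m\ge3$ one can take $\eta=0$ and $G\le K_N$. For $m=2$ and any integer $r\ge1$, one can take $\eta=K_NN^{-r}$ and $G\le K_N16^r$.*

*Proof.* Put $(d,P)=(50,10)$ if $m\ge3$, and $(d,P)=(N/4,N/2)$ if $m=2$. In both cases,

$$P^{m-1}\ge2d,\qquad 2d(1+P)\le(N^2-1)/2.\tag{8}$$

Let

$$\Sigma=\Big\{\sum_{j\ge1}a_jN^{-2j}\ \Big|\ a_j\in\{0,\dots,d-1\}\Big\},\qquad\Gamma=\Sigma^m.$$

Define linear maps

$$\pi(z)=(z_1-Pz_2,\dots,z_{m-1}-Pz_m),\qquad\Theta z=(\pi(z),\,z_m/(8d)).$$

The map $\Theta$ is invertible. Put $A=\Theta\Gamma/\alpha$ and $B=\Theta\Gamma/\beta$, so that $Y=\Theta(\Gamma+\Gamma)$.

(a) A nonzero difference of two points of $\Gamma+\Gamma$ has the form $z=\sum_{i\ge j}a_iN^{-2i}$, where $a_i\in\mathbb Z^m$, $\|a_i\|<2d$, and $a_j\ne0$. The integer vectors in the kernel of $\pi$ are the integer multiples of $(P^{m-1},\dots,P,1)$. So $\|\pi(a_j)\|\ge1$ by (8). Using (8) again,

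$$\|\pi(z)\|\ge N^{-2j}\Big(1-\frac{2d(1+P)}{N^2-1}\Big)\ge\frac{N^{-2j}}2\ge\frac{|z_m|}{8d}.$$

Hence $Y$ is flat.

(b) We have $A-B=\alpha^{-1}\Theta(\Gamma-\Gamma/N)$. Replacing each digit $a$ of the second term by $d-1-a$ shows that $\Sigma-\Sigma/N$ is a translate of

$$\Sigma^*=\Big\{\sum_{i\ge2}a_iN^{-i}\ \Big|\ a_i\in\{0,\dots,d-1\}\Big\}.$$

If $m\ge3$, then $d=N$ and $\Sigma^*=[0,1/N]$. So $A-B$ has nonempty interior, and finitely many of its translates cover $[0,1]^m$.

If $m=2$, each digit in base $N$ can be written as $a+bd$ with $0\le a<d$ and $0\le b\le3$. So $[0,1/N]$ lies within $N^{-r-1}$ of the union of $4^r$ translates of $\Sigma^*$ by numbers in $[0,1/N]$. Take products, apply $\alpha^{-1}\Theta$, and cover $[0,1]^2$ by finitely many translates of $\alpha^{-1}\Theta[0,1/N]^2$. ∎

### 3.2. Failure of weak sharp minima for the gap function.

We first choose the criteria. Let $\mathcal D$ be a small bounded open neighborhood of the invertible matrix that sends $z$ to $z_m\mathbf 1+3(m-1)\nu(\hat z)$. By (1), we can arrange that every $D\in\mathcal D$ is invertible, has its last column in $(1/2,2)^m$, and satisfies $\min_i(D(\hat z,0))_i\le-2\|\hat z\|$ for all $\hat z$. It follows that

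$$\min_{i\in[1,m]}(Dz)_i\le2\max\{0,\ z_m-\|\hat z\|\}\quad\forall z\in\mathbb R^m.\tag{9}$$

The set

$$\mathcal C=\{[\,D\ \ Dv\,]\mid D\in\mathcal D,\ v\in(0,1)^m\}$$

is bounded and open in $\mathbb R^{m\times(m+1)}$. For $C=[\,D\ \ Dv\,]$ and $x=(z,s)\in\mathbb R^m\times\mathbb R$, we have $Cx=D(z+sv)$. We call $z+sv$ the *shadow* of $x$.

**PROPOSITION 3.2.** *In the setting of Proposition 3.1, there is a constant $R_N\ge1$ with the following property. For $\|v_0\|\le K_N$ and $0<\varepsilon\le1$, there is a compact set $S\subset\mathbb R^{m+1}$ such that*

(a) *all points of $S$, and their shadows for $v\in[0,1]^m$, have maximum norm at most $R_N$;*

(b) *if $C=[\,D\ \ Dv\,]\in\mathcal C$ and $v$ is within $\eta$ of $A-B+v_0$ in the norm $\|\cdot\|$, then the problem of minimizing $Cx$ over $S$ has a point $x\in S$ with $\operatorname{dist}(x\mid E_w)\ge\alpha$ and $g(x)\le2\varepsilon+4\eta$.*

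*Proof.* Replace $A$ and $B$ by $A+\beta v_0$ and $B-\alpha v_0$. This leaves $Y$ unchanged and translates $A-B$ by $v_0$. Define a $1$-Lipschitz function on $\mathbb R^{m-1}$ by

$$\phi_A(a)=\max_{p\in A}\,(p_m-\|a-\hat p\|),$$

and define $\phi_B$ in the same way. Let $S_A$ and $S_B$ be their graphs over $\{a\mid\|a\|\le1+\max_{y\in Y}\|\hat y\|\}$. Put

$$S=(S_A\times\{-\beta\})\ \cup\ ((Y+\varepsilon e_m)\times\{0\})\ \cup\ (S_B\times\{\alpha\}).$$

Then (a) holds for a suitable $R_N$.

For $y\in Y$, the heights of $y$ above the shadows of the two outer layers are

$$H_A=y_m-\phi_A(\hat y+\beta\hat v)+\beta v_m,\qquad H_B=y_m-\phi_B(\hat y-\alpha\hat v)-\alpha v_m.$$

Let $p\in A$ and $q\in B$ attain these two values of $\phi_A$ and $\phi_B$, and put $z=\alpha p+\beta q\in Y$. By the triangle inequality and the flatness of $Y$,

$$\alpha H_A+\beta H_B\ge y_m-z_m+\|\hat y-\hat z\|\ge0.$$

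So one of the heights is nonnegative, and $y+\varepsilon e_m$ lies directly above a shadow from an outer layer, by at least $\varepsilon$. Since $De_m$ has positive entries, no point of the middle layer is weakly efficient. Hence all points of that layer are at distance at least $\min\{\alpha,\beta\}=\alpha$ from $E_w$.

Now choose $p\in A$ and $q\in B$ with $\|v-(p-q)\|\le\eta$, and take $y=\alpha p+\beta q$. Then $\|y+\beta v-p\|\le\eta$ and $\|y-\alpha v-q\|\le\eta$. So $H_A\le2\eta$ and $H_B\le2\eta$. Since $\phi_A$ and $\phi_B$ are $1$-Lipschitz and $Y$ is flat, the shadow $z$ of any point of $S$ satisfies

$$y_m+\varepsilon-z_m-\|\hat y-\hat z\|\le\varepsilon+2\eta.$$

By (9), the point $x=(y+\varepsilon e_m,0)$ has $g(x)\le2\varepsilon+4\eta$. ∎

This brings us to the third main result.

**THEOREM 3.3.** *Let $m\ge2$, let $\mathcal C\subset\mathbb R^{m\times(m+1)}$ be the nonempty open set defined above, and consider $(\mathcal P)$ with $F(x)=Cx$.*

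(a) *There is a compact set $X\subset\mathbb R^{m+1}$ such that, for every $C\in\mathcal C$, problem $(\mathcal P)$ has weak sharp minima of no finite order for $g$.*

(b) *Let $m\ge3$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(s)\to0$ as $s\downarrow0$. There is a compact set $X\subset\mathbb R^{m+1}$ such that, for every $C\in\mathcal C$, no constant $\tau$ satisfies*

$$\operatorname{dist}(x\mid E_w)\le\tau\,\omega(g(x))\quad\forall x\in X.$$

*Proof.* We build $X$ in stages $j=1,2,\dots$. At stage $j$, take a covering from Proposition 3.1 with parameters $N_j$, $\alpha_j$, $G_j$, $\eta_j$, and take a number $\varepsilon_j\in(0,1]$. These will be specified below. Proposition 3.2 provides one set for each of the $G_j$ translates. Put

$$\rho_j=2^{-j}/(64G_j),\qquad\delta_j=\rho_j/R_{N_j}.$$

Scale the $G_j$ sets by $\delta_j$, and translate them by the vectors

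$$2^{-j}\Big(1+\frac i{2G_j}\Big)e_1,\qquad0\le i<G_j.$$

Let $X$ consist of all these pieces together with the origin. Then $X$ is compact.

A piece of stage $j$ and its shadow lie within $\rho_j$ of the corresponding translation vector in the maximum norm. Regard the origin as a piece of radius zero. The translation vectors of two different pieces are at least $16\rho$ apart, where $\rho$ is the larger of the two radii. So points from different pieces are at least $14\rho$ apart, and their shadows differ by a vector $z$ with

$$\|\hat z\|\ge14\rho>2\rho\ge|z_m|.$$

By (9), the gap function on each piece is unaffected by the other pieces. Therefore, for every $C\in\mathcal C$ and every $j$, there is an $x_j\in X$ with

$$\operatorname{dist}(x_j\mid E_w)\ge\alpha_j\delta_j,\qquad g(x_j)\le\delta_j(2\varepsilon_j+4\eta_j).$$

If $m\ge3$, take $N_j=50$ and $\eta_j=0$. Since $\delta_j$ does not depend on $\varepsilon_j$, we can choose $\varepsilon_j$ with $\omega(2\delta_j\varepsilon_j)\le\alpha_j\delta_j/j$. This proves (b). Taking $\omega(s)=1/\log(2+1/s)$ for $s>0$, with $\omega(0)=0$, gives (a) for $m\ge3$.

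If $m=2$, take $N_j=4^{j+1}$ and

$$\varepsilon_j=\eta_j=K_{N_j}N_j^{-r}=K_{N_j}(16^{-r})^{(j+1)/2}.$$

We have $\alpha_j\delta_j\ge c_j16^{-r}$, with $c_j>0$ independent of $r$. So for a sufficiently large $r=r_j$,

$$g(x_j)\le6\eta_j\le(\alpha_j\delta_j)^{j/2}.$$

Since $\alpha_j\delta_j\to0$, this proves (a). ∎

*Note.* For $m=2$, I do not know whether some fixed modulus weaker than every power works for all compact sets and almost all linear criteria.

Our last example shows that the failure persists on a convex feasible set if the criteria are only Lipschitz continuous. Let $X$ be as in Theorem 3.3, and let $\tilde X$ be a cube containing $X$. Choose $\Lambda$ larger than the Euclidean norm of every row of every $C\in\mathcal C$, and consider

$$(\mathcal Q)\qquad\begin{array}{ll}\min&Cx+\Lambda\operatorname{dist}(x\mid X)\mathbf 1\\ \text{s.t.}&x\in\tilde X.\end{array}$$

Each point of $\tilde X\setminus X$ is strictly dominated by a nearest point of $X$. So $E_w$ and the values of $g$ on $X$ are the same as before, and $(\mathcal Q)$ has weak sharp minima of no finite order for any $C\in\mathcal C$. Yet for each such $C$, Theorem 2.3 shows that almost every common term $c^Tx+\sigma|x|^2$, however small, restores every order greater than $\min\{2m,m+3\}$.
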